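# Optimally Competitive Thompson Exploration with Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with graph feedback, one pull reveals the rewards of a whole neighborhood of arms. Existing guarantees for best-arm identification in this model are asymptotic, worst-case, or stated through a hardness measure. We determine how close an efficient algorithm can come to the optimal policy for the problem at hand, when the $n$ arms have independent priors. We give an algorithm with a Thompson agreement stopping rule whose Bayes risk is within a factor $O(\log n)$ of optimal, on every graph and for every prior and observation model. If some policy has error $\delta$ and makes $T$ pulls on average, the algorithm attains error $(1+\eta)\delta$ with $O_\eta(T\log n)$ pulls on average. The ratio does not depend on the confidence level, the budget, the gaps or the noise. Its order is optimal for polynomial-time policies unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

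## 1 Introduction

In best-arm identification, a learner samples $n$ arms adaptively and must name the one with the largest mean. When the means have a prior, this is a sequential design problem in the sense of Chernoff [5]. The optimal policy solves a dynamic program whose state space is exponential in $n$.

In many applications an experiment on one arm also reveals the rewards of others, and a feedback graph records which [2, 13]. Iyadomi, Xu, Zhao and Chang [9] bring the TS-Explore template of Wang and Zhu [21] to this setting. Their algorithm stops when several Thompson samples agree, and otherwise pulls an arm on which the samples disagree. They state a frequentist bound in terms of a covering linear program. It carries an extra factor $\log n$, and they ask whether that factor can be removed.

Behind this lies a more basic question: how much must an efficient algorithm lose against the best way of using the graph? Without side observations there is a strong answer for a related objective. Sellke and Valiant [19] proved that, with independent arms, Thompson Sampling (TS) [20] makes at most twice as many suboptimal pulls in expectation as any other policy. Side observations change the problem. The most useful arm may have no chance of being the best, and on a star TS loses a factor of order $n$. The learner faces a covering problem in which it knows neither which arms will matter nor how many observations each will need.

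We answer the question in the Bayesian setting. For independent priors, the optimal competitive ratio of a polynomial-time policy is $\Theta(\log n)$. To our knowledge, no ratio polylogarithmic in $n$ alone was known. Related work is discussed in Appendix A.

**Our Contributions.**

1. **An algorithm (Section 3.1).** `TS-Cover` pairs an agreement stopping rule with a greedy covering rule. It uses only the observation counts and the posterior law of the best arm, and it does no planning.

2. **A competitive guarantee (Section 3.2).** Against every adaptive policy, `TS-Cover` loses a factor $1+\eta$ in error and a factor $O_\eta(\log n)$ in pulls. This single logarithm pays for the covering problem, the unknown sample requirements, the changing posterior and the decision to stop.

3. **Matching hardness (Section 3.3).** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy has ratio $o(\log n)$, even on undirected graphs with i.i.d. priors.

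The proofs are in Appendices C and D.

## 2 Preliminaries

There are $n\ge2$ arms. Arm $j\in[n]$ has a random *record* $(\mu_j,X_{j,1},X_{j,2},\dots)$. Here $\mu_j\in\mathbb R$ is its mean, and $X_{j,r}$, valued in a standard Borel space, is what the learner sees on observing the arm for the $r$-th time. The records are independent across arms and their laws are known. Nothing is assumed within a record. The usual model, in which $\mu_j$ has an arbitrary prior and the rewards are i.i.d. given $\mu_j$, is a special case. The best arm is $a^\star=\arg\max_j\mu_j$, with ties always broken toward the smaller index.

**Graph feedback.** Pulling $a$ reveals the next observation of every arm in a known set $N^+(a)\subseteq[n]$. For a feedback graph, $N^+(a)$ is the closed neighborhood of vertex $a$. Our upper bound allows any finite family of actions whose sets cover $[n]$. This includes directed graphs and exponentially large families of experiments.

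**Policies and benchmarks.** A policy $\mathcal A$ chooses actions adaptively, possibly using an independent random seed. It stops almost surely and returns an arm. Write $T(\mathcal A)$ for its expected number of pulls and $\mathrm{err}(\mathcal A)$ for the probability that it does not return $a^\star$. Both are averaged over the prior. The optimal sample complexity, and the optimal Bayes risk when an error costs as much as $M$ pulls, are

$$T^\star(\delta)=\inf_{\mathcal A:\ \mathrm{err}(\mathcal A)\le\delta}T(\mathcal A),\qquad \mathrm{OPT}(M)=\inf_{\mathcal A}\big[T(\mathcal A)+M\,\mathrm{err}(\mathcal A)\big].$$

The policies in these infima know the graph and the prior and have unlimited computation.

**Notation.** Our algorithm works in rounds $t=1,2,\dots$. Let $\mathcal F_t$ be generated by its observations before round $t$, and let $m_j(t)$ be one plus the number of those that belong to arm $j$. Put

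$$p_j(t)=\Pr(a^\star=j\mid\mathcal F_t),\qquad \ell_t=\arg\max_jp_j(t),\qquad g_t=1-p_{\ell_t}(t).$$

We call $\ell_t$ the *leader* and the other arms *challengers*. A *Thompson sample* is an arm drawn from the vector $p_t=(p_j(t))_j$. For a vector $v$ and a set $U$, write $v(U)=\sum_{j\in U}v_j$. We drop $t$ when it is clear. Logarithms are natural.

## 3 Main Results

### 3.1 Thompson Exploration with Covering Weights

The algorithm has two parameters, $M>0$ and $\eta\in(0,1/10]$. Set $\alpha=1+\eta$. In round $t$, define the *levels*

$$h_k(t)=\alpha^{2k}\,\frac{\eta t}{M},\qquad k=0,1,2,\dots$$

Level $k$ is *active* if $h_k\le g_t$. For an active level, give each challenger $j$ the cap

$$w_{k,j}=\min\Big\{1,\frac{p_j}{p_\ell h_k}\Big\}.$$

These caps sum to at least $\min\{1,g_t/(p_\ell h_k)\}=1$. Hence there is a smallest $y_k\in(0,\max_jm_j]$ for which

$$u_{k,j}=w_{k,j}\min\Big\{1,\frac{y_k}{m_j}\Big\}\quad(j\ne\ell),\qquad u_{k,\ell}=0 \tag{1}$$

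is a probability vector. Thus $u_k$ favors rarely observed challengers, subject to their caps. The weight of arm $j$ and the *score* of the round are

$$\omega_j=p_j+p_\ell\sum_{k\text{ active}}\eta\alpha^{-k}u_{k,j},\qquad s_t=\max_a\sum_{j\in N^+(a)}\frac{\omega_j}{m_j}. \tag{2}$$

> **Algorithm 1** `TS-Cover`
>
> **Inputs:** the prior, the sets $N^+(a)$, and the parameters $M,\eta$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Draw $J$ from the geometric law on $\{0,1,\dots\}$ with mean $M$, and draw $J$ independent Thompson samples. If none differs from $\ell_t$, **return** $\ell_t$.
> 2. Compute the weights (2) and pull an action $a_t$ attaining $s_t$, breaking ties in a fixed order.
> 3. Pull a fixed action that reveals arm $1+((t-1)\bmod n)$.

A round is *played* if steps 2 and 3 are executed. Let $\tau$ be the number of rounds played, so the algorithm makes $2\tau$ pulls.

Step 1 stops with probability $1/(1+Mg_t)$, so it can also be implemented by one coin toss. At most $O(\eta^{-1}\log(2+M/\eta))$ levels are active, and each $y_k$ solves a piecewise linear equation. The action family is accessed through one linear maximization per round. By independence, each $p_j$ is a one-dimensional integral. For finitely supported priors with explicit rational likelihoods it is a finite sum, and every round takes polynomial time.

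The agreement rule balances error against sampling cost exactly.

**Lemma 1 (Correctness).** *Algorithm 1 errs with probability exactly $\mathbb E[\tau]/M$, and this probability is at most $g_1$.*

### 3.2 Comparison with the Optimal Policy

The analysis shows that the score cannot stay large, and that a small score leaves no policy much better informed than the algorithm. The first fact does not involve a competitor.

**Lemma 2.** $\displaystyle\mathbb E\sum_{t=1}^{\tau}t\,s_t\le25\log n\cdot\mathbb E[\tau].$

For the second, let steps 2 and 3 continue forever, so that all quantities are defined for every $t$. Run an arbitrary policy $\mathcal A$ on the same records, using only its own observations. Let $P$ be its number of pulls, $b$ its output, and $c_j$ its number of observations of arm $j$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ together with the seed and complete transcript of $\mathcal A$. Define

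$$R_t=\{j:c_j\ge m_j(t)\},\qquad \varepsilon_t=\Pr(b\ne a^\star\mid\mathcal G_t).$$

So $R_t$ is the set of arms on which $\mathcal A$ has seen more than the algorithm has.

**Lemma 3.** *For every $t$, the following hold almost surely.*

*(i) If $b\notin R_t$, then $\varepsilon_t\ge p_t\big([n]\setminus(R_t\cup\{b\})\big)$.*

*(ii) For every $x\ge0$, $\ \Pr\big(a^\star\in R_t,\ p_t(R_t)\le x\mid\mathcal F_t\big)\le2x$.*

Put $L=25\eta^{-1}\log n$ and $Q=2LP/\eta^2$.

**Lemma 4.** *Almost surely, in every round $t$ at least one of the following holds.*

- *(E1) $t\,s_t>L$.*
- *(E2) $b\in R_t$, $\ p_t(R_t)\le\eta^2$ and $\varepsilon_t<1-\eta$.*
- *(E3) $g_t<\eta t/M$.*
- *(E4) $t\le Q$ or $t^3\le2Q^2M\varepsilon_t/\eta$.*
- *(E5) $g_t\le(1+5\eta)\varepsilon_t$.*

Rounds of the first three kinds form a small fraction of those played. Rounds of the fourth kind are charged mainly to the pulls of $\mathcal A$, and rounds of the fifth kind to its error. This gives the main result.

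**Theorem 5 (Sample complexity under graph feedback).** *Fix any feedback structure, any independent records, $M>0$ and $\eta\in(0,1/10]$. For every policy $\mathcal A$, Algorithm 1 satisfies*

$$\mathbb E[\tau]\le(1+17\eta)\,M\,\mathrm{err}(\mathcal A)+100\,\eta^{-4}\,T(\mathcal A)\log n.$$

*It makes $2\,\mathbb E[\tau]$ pulls on average, and its error probability is at most*

$$(1+17\eta)\,\mathrm{err}(\mathcal A)+\frac{100\,\eta^{-4}\,T(\mathcal A)\log n}{M}.$$

We have not optimized the constants. The theorem covers both benchmarks of Section 2.

**Corollary 6.** *There is an absolute constant $C$ such that the following hold.*

*(i) For $\eta=1/10$ and every $M>0$, the Bayes risk of Algorithm 1 is at most $C\log n\cdot\mathrm{OPT}(M)$.*

*(ii) Let $\delta>0$ satisfy $T^\star(\delta)<\infty$ and $(1+18\eta)\delta<g_1$. There is a least $M\in\{2^r:r\in\mathbb Z\}$ for which Algorithm 1 has error at most $(1+18\eta)\delta$. With this $M$, it makes at most $C\eta^{-5}\log n\cdot T^\star(\delta)$ pulls on average.*

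If $(1+18\eta)\delta\ge g_1$, returning $\ell_1$ reaches that error with no pulls. The choice of $M$ in (ii) requires neither $T^\star(\delta)$ nor any real observations.

### 3.3 The Logarithm Is Necessary

For an undirected graph on $n$ vertices, consider the *uniform instance*: the means are i.i.d. uniform on $\{1,\dots,n^2\}$, and each observation of an arm equals its mean.

**Theorem 7 (Hardness).** *There is an absolute constant $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy that takes the graph as input and spends polynomial time per decision achieves either of the following on the uniform instances of all sufficiently large graphs:*

*(i) error at most $n^{-3}$, with at most $c\log n\cdot T^\star(0)$ pulls on average;*

*(ii) Bayes risk at most $c\log n\cdot\mathrm{OPT}(M)$, for $M=n^5$.*

This is a direct reduction from dominating set. Together with Corollary 6, it shows that noise, adaptivity and an arbitrary confidence level leave the approximation ratio of that static problem unchanged, up to a constant factor.

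## 4 Conclusion

For best-arm identification with graph feedback and independent priors, the optimal polynomial-time competitive ratio is $\Theta(\log n)$. It is attained by an agreement stopping rule and a greedy pull rule.

Our guarantee is an average over the prior. It does not give a frequentist bound in terms of the covering program of [9], and it does not cover correlated priors that encode graph smoothness. The hardness result uses polynomially small error, so the best ratio at a fixed error level remains open.

## A Related Work

**Pure exploration with side observations.** Russo, Song and Pacchiano [17] give an algorithm that is optimal as $\delta\to0$ for a fixed instance. Chen, He and Zhang [3] determine the worst-case PAC complexity for disjoint unions of cliques. Our starting point is the algorithm of [9], and our proofs do not use its analysis. None of these works compares an algorithm with the Bayes-optimal policy.

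**Thompson Sampling.** Top-two sampling [18, 15] has asymptotic optimality guarantees, and agreement stopping comes from [21]. Jang, Komiyama and Yamazaki [10] study prior-averaged sample complexity for independent Gaussian arms and small $\delta$. Guha and Munagala [8] initiated the competitive analysis of TS, and Sellke and Valiant [19] proved their conjecture. That theorem is the closest earlier guarantee to ours, and we use essentially its model of independent records. It concerns suboptimal pulls and has no side observations.

**Approximate sequential design.** Greedy methods for general Bayesian testing [7, 4, 6] have ratios that grow with the logarithm of the number of hypotheses or of the inverse smallest prior mass. Some also depend on the noise. For $n$ arms with nondegenerate independent priors, these logarithms are already of order at least $n$.

**Tools.** Lemma 3(ii) is the hybrid argument of O'Donnell, Saks, Schramm and Servedio [14], applied to the maximizer. Stopping at a rate inversely proportional to the current loss is an idea of Ma and Tzamos [12]. Greedy covering and truncated contributions are classical [11, 22]. The new ingredients are the weights (1)–(2), the potential behind Lemma 2, and the comparison in Lemma 4.

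## B Discussion of Algorithm Design Choices

**Pulling only plausible arms.** Take a star whose center has known mean $0$ and whose leaves are i.i.d. uniform on $[1,2]$, with exact observations. One pull of the center identifies $a^\star$. The center is never a Thompson sample, so a rule that pulls only sampled arms inspects the leaves one at a time. The position of the best leaf in the inspection order is uniform. Error $1/4$ therefore requires $\Omega(n)$ pulls.

**Covering posterior mass.** Take a leader of known mean $0$ and challengers $1,\dots,2r$, with exact observations. Challenger $j$ has mean $1$ with probability $4^{-j}$, and mean $-1$ otherwise. One action reveals all odd challengers, another reveals all even ones, and further actions reveal the pairs $\{j,j+1\}$. Two pulls suffice.

Now consider the rule that reveals the largest posterior mass of challengers. With probability at least $2/3$ all challengers have mean $-1$, and the rule works through $r$ pairs in turn. At error levels near $4^{-2r}$ it loses a factor of order $\log(1/\delta)$, which here is of order $n$. The caps in (1) make all sufficiently likely challengers count equally.

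**Counts and levels.** Dividing by $m_j$ lets us compare with a competitor without knowing how many observations each arm needs; see (5). The level $h_k$ is a guess at the posterior mass that the competitor leaves unresolved. That mass is random and changes as we sample, so we mix over levels. Treating the challengers as arbitrary online requests would lead to online set cover, where the standard guarantee has two logarithmic factors [1]. Lemma 2 avoids the second one by using the martingale property of the posterior.

## C Proofs for the Competitive Guarantee

Steps 2 and 3 are deterministic functions of the observations, and we let them run forever. Given the records, step 1 stops in round $t$, if it is reached, with probability $\mathbb E_J(1-g_t)^J=1/(1+Mg_t)$. Define

$$S_0=1,\qquad S_t=\prod_{r=1}^t\frac{Mg_r}{1+Mg_r},\qquad D_t=S_{t-1}-S_t.$$

Given the records, $S_t$ is the probability that round $t$ is played, and $D_t$ is the probability of stopping in round $t$. Both are $\mathcal F_t$-measurable. Since $S_t\le(M/(M+1))^t$, the series below converge absolutely, and

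$$S_t=Mg_tD_t,\qquad\sum_{t\ge1}D_t=1,\qquad\sum_{t\ge1}tD_t=1+\sum_{t\ge1}S_t,\qquad\mathbb E[\tau]=\mathbb E\sum_{t\ge1}S_t<\infty. \tag{3}$$

**Proof of Lemma 1.** The error probability is $\mathbb E\sum_tD_tg_t$, which equals $\mathbb E[\tau]/M$ by (3). Since $g_t\le\Pr(a^\star\ne\ell_1\mid\mathcal F_t)$, it is at most $\mathbb E\sum_tD_t\mathbf 1\{a^\star\ne\ell_1\}=g_1$. □

**Proof of Lemma 2.** We construct a potential that gains at least $s_t/2$ in expectation in round $t$, and that stays in a window of width $O(\log n)$.

*The potential.* Each round makes two pulls, and step 3 cycles through the arms. Hence

$$t/n\le m_j(t)\le2t.$$

Let $f(x)=x$ for $0\le x\le1$ and $f(x)=1+\log x$ for $x>1$. For every arm $i$ with $p_i(t)>0$ and every $k\ge0$, define

$$\Psi_{i,k}(t)=\max_{0<y\le2t}\bigg\{\log y-\sum_{j\ne i}\min\Big\{1,\frac{p_j(t)}{p_i(t)h_k(t)}\Big\}\,f\Big(\frac y{m_j(t)}\Big)\bigg\}.$$

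Set

$$\Phi_t=\sum_{i:\,p_i(t)>0}p_i(t)\Big[\log m_i(t)+\sum_{k\ge0}\eta\alpha^{-k}\,\Psi_{i,k}(t)\Big].$$

*Its range.* Since $f\ge0$, we have $\Psi_{i,k}(t)\le\log(2t)$. Taking $y=t/n^2$ gives $\Psi_{i,k}(t)\ge\log(t/n^2)-1$. The term $\log m_i(t)$ lies between the same two bounds. As $\sum_k\eta\alpha^{-k}=1+\eta$, we can write

$$\Phi_t=(2+\eta)\big(\log(2t)-\Theta_t\big),\qquad0\le\Theta_t\le\log(2en^2). \tag{4}$$

*Its drift.* Write $p,m,h_k$ for the values in round $t$ and $p',m',h_k'$ for those in round $t+1$. Then $m'\ge m$ is $\mathcal F_t$-measurable, $h_k'\ge h_k$, and $\mathbb E[p'\mid\mathcal F_t]=p$. The terms $p_i\log m_i$ therefore have total conditional drift

$$\sum_ip_i\log\frac{m_i'}{m_i}\ge\sum_{i\in N^+(a_t)}\frac{p_i}{2m_i}.$$

If $p_i=0$, then $p_i'=0$ almost surely. Fix $i$ with $p_i>0$, fix $k$, and let $y$ be the smallest maximizer in $\Psi_{i,k}(t)$. This $y$ is $\mathcal F_t$-measurable and remains feasible in round $t+1$. Thus

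$$p_i'\,\Psi_{i,k}(t+1)\ge p_i'\log y-\sum_{j\ne i}\min\Big\{p_i',\frac{p_j'}{h_k}\Big\}f\Big(\frac y{m_j'}\Big),$$

where the left side is read as zero if $p_i'=0$. The minimum is concave in $p'$, so Jensen's inequality gives

$$\mathbb E\big[p_i'\Psi_{i,k}(t+1)\mid\mathcal F_t\big]-p_i\Psi_{i,k}(t)\ge\sum_{j\ne i}\min\Big\{p_i,\frac{p_j}{h_k}\Big\}\Big[f\Big(\frac y{m_j}\Big)-f\Big(\frac y{m_j'}\Big)\Big]\ge0.$$

Now take $i=\ell$ and $k$ active. The derivative of the objective in $\Psi_{\ell,k}(t)$ with respect to $\log y$ is $1-\sum_{j\ne\ell}w_{k,j}\min\{1,y/m_j\}$. It is nonincreasing and first vanishes at $y_k\le2t$, so $y=y_k$. For $j\in N^+(a_t)$ we have $m_j'\ge m_j+1$, and

$$f\Big(\frac y{m_j}\Big)-f\Big(\frac y{m_j+1}\Big)=\int_{m_j}^{m_j+1}\min\Big\{1,\frac yx\Big\}\frac{dx}x\ge\min\Big\{1,\frac y{m_j}\Big\}\int_{m_j}^{m_j+1}\frac{m_j}{x^2}\,dx.$$

The last integral equals $1/(m_j+1)\ge1/(2m_j)$. So the drift of $p_\ell\Psi_{\ell,k}$ is at least $p_\ell\sum_{j\in N^+(a_t)}u_{k,j}/(2m_j)$. Adding all terms and using (2),

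$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\ge s_t/2.$$

*Summation.* Because $S_t$ is nonincreasing, $tS_t-(t-1)S_{t-1}\le S_t$. Summation by parts and (4) give

$$\sum_ttS_t(\Theta_t-\Theta_{t+1})=\sum_t\Theta_t\big(tS_t-(t-1)S_{t-1}\big)\le\log(2en^2)\sum_tS_t.$$

Also $t\log(1+1/t)\le1$. Since $S_t$ is $\mathcal F_t$-measurable,

$$\mathbb E\sum_tS_t\,ts_t\le2\,\mathbb E\sum_ttS_t(\Phi_{t+1}-\Phi_t)\le2(2+\eta)\big(1+\log(2en^2)\big)\mathbb E[\tau].$$

The left side equals $\mathbb E\sum_{t\le\tau}ts_t$. For $n\ge2$ and $\eta\le1/10$, the coefficient on the right is at most $25\log n$. □

**Proof of Lemma 3.** Whether the algorithm has a given vector of counts in round $t$ is determined by the corresponding initial segments of the observation sequences. Hence the records remain independent given $\mathcal F_t$.

Throughout this proof, condition on $\mathcal F_t$ and on the seed of $\mathcal A$. Call an observation *new* if the algorithm has not seen it before round $t$. Then $R_t$ is the set of arms on which $\mathcal A$ reads a new observation.

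*Part (i).* Fix $R\subseteq[n]$ and let $U=[n]\setminus R$. The event $\{R_t=R\}$, and the transcript of $\mathcal A$ on that event, are functions of the records in $R$. On this event, the records in $U$ therefore have the same law given $\mathcal G_t$ as given $\mathcal F_t$.

Suppose also that $b=i\in U$. Arm $i$ can be the best arm only if it is the best in $U$. It is not the best in $U$ when $a^\star\in U\setminus\{i\}$. Hence

$$1-\varepsilon_t\le\Pr(i\text{ is best in }U\mid\mathcal F_t)\le1-p_t(U\setminus\{i\}).$$

*Part (ii).* List $R_t$ in the order in which $\mathcal A$ first reads a new observation. Let $v_1,\dots,v_r$ be the longest initial segment of this list with $p_t$-mass at most $x$, and let $R'$ be its set of arms. If $p_t(R_t)\le x$, then $R'=R_t$. It thus suffices to bound $\Pr(a^\star\in R')$.

Let $\mu'$ be an independent posterior draw of the mean vector. For $0\le k\le r$, obtain $\mu^{(k)}$ from $\mu$ by replacing coordinates $v_1,\dots,v_k$ with those of $\mu'$. Changing one coordinate can change the maximizer only if that coordinate is the maximizer before or after the change.

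If $a^\star\in R'$, then some $v_k$ is the maximizer of $\mu^{(k-1)}$ or of $\mu^{(k)}$. Indeed, otherwise every $\mu^{(k)}$ has maximizer $a^\star$, which is a contradiction at the index with $v_k=a^\star$.

For distinct arms $j_1,\dots,j_k$, the event $\{r\ge k,\ v_1=j_1,\dots,v_k=j_k\}$ is determined by the records of $j_1,\dots,j_{k-1}$. On this event, neither $\mu^{(k-1)}$ nor $\mu^{(k)}$ uses those records. Given the event, each of the two vectors therefore has the posterior law, and has maximizer $j_k$ with probability $p_{j_k}(t)$. Summing over $k$ and $j_1,\dots,j_k$ gives

$$\Pr(a^\star\in R')\le2\,\mathbb E[p_t(R')]\le2x.\qquad\square$$

**Proof of Lemma 4.** Put $\lambda=(1+\eta)^2/(1-\eta)^2$. For $\eta\le1/10$ we have $1/(1-\eta)\le\lambda\le1+5\eta\le2$. Assume that (E1)–(E4) all fail. We show that $g\le\lambda\varepsilon$, dropping the index $t$.

Every $j\in R$ has $c_j/m_j\ge1$. Each pull of $\mathcal A$ adds at most $s_t$ to $\sum_j\omega_jc_j/m_j$. Since (E1) fails,

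$$\omega(R)\le\sum_j\frac{\omega_jc_j}{m_j}\le Ps_t\le\frac{PL}t=\frac{\eta^2Q}{2t}. \tag{5}$$

Since (E4) fails, $t>Q$, and so $p(R)\le\omega(R)\le\eta^2$.

If $b\in R$, the failure of (E2) gives $\varepsilon\ge1-\eta\ge(1-\eta)g$, as required. So assume $b\notin R$. Lemma 3(i) gives

$$\varepsilon\ge1-p_b-\eta^2\ge g-\eta^2.$$

If $g\ge\eta$, this yields $\varepsilon\ge(1-\eta)g$. If $g<\eta$ and $b\ne\ell$, then $p_b<\eta$, and $\varepsilon\ge1-\eta-\eta^2\ge g$.

It remains to treat the case $b=\ell\notin R$ with $p_\ell>1-\eta$. Let $k\ge0$ be the least index such that $(1-\eta)^2h_k\ge\varepsilon$. By minimality,

$$k=0\quad\text{or}\quad h_k<\lambda\varepsilon. \tag{6}$$

Suppose that level $k$ is active. Every challenger satisfies $p_j\ge p_\ell h_ku_{k,j}$, so Lemma 3(i) gives

$$(1-\eta)^2h_k\ge\varepsilon\ge p_\ell h_k\big(1-u_k(R)\big).$$

Hence $u_k(R)\ge\eta$, and (2) gives $\omega(R)\ge\eta^2\alpha^{-k}/2$. Comparing with (5), we obtain $t\le Q\alpha^k$. As $t>Q$, this forces $k\ge1$. Then (6) gives

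$$t^3\le Q^2\alpha^{2k}t=\frac{Q^2Mh_k}\eta\le\frac{2Q^2M\varepsilon}\eta,$$

which is (E4), a contradiction.

So level $k$ is inactive, that is, $g<h_k$. Level $0$ is active because (E3) fails. Thus $k\ge1$, and (6) gives $g<\lambda\varepsilon$. □

**Proof of Theorem 5.** Write $T=T(\mathcal A)$ and $\delta=\mathrm{err}(\mathcal A)$. We may assume $T<\infty$.

First suppose $T<\eta$. With probability at least $1-\eta$, the policy $\mathcal A$ makes no pull. That event, and the output on it, depend only on the seed. Hence $\delta\ge(1-\eta)g_1$. Lemma 1 gives $\mathbb E[\tau]\le Mg_1\le M\delta/(1-\eta)$, which suffices.

Now suppose $T\ge\eta$. Let $Z_i=\mathbb E\sum_tS_t\mathbf 1\{(\mathrm Ei)\text{ holds in round }t\}$. By Lemma 4 and (3), $\mathbb E[\tau]\le Z_1+\dots+Z_5$. We bound the five terms.

*Bounding $Z_1$.* By Lemma 2,

$$Z_1\le L^{-1}\,\mathbb E\sum_tS_t\,ts_t\le\eta\,\mathbb E[\tau].$$

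*Bounding $Z_2$.* The event (E2) is $\mathcal G_t$-measurable. On it, $p_t(R_t)\le\eta^2$ and $\Pr(a^\star\in R_t\mid\mathcal G_t)\ge1-\varepsilon_t>\eta$. Lemma 3(ii) therefore gives $\eta\Pr((\mathrm E2)\mid\mathcal F_t)\le2\eta^2$. Since $S_t$ is $\mathcal F_t$-measurable,

$$Z_2\le2\eta\,\mathbb E[\tau].$$

*Bounding $Z_3$.* On (E3) we have $S_t=Mg_tD_t\le\eta tD_t$. By (3),

$$Z_3\le\eta\,(1+\mathbb E[\tau])\le T+\eta\,\mathbb E[\tau].$$

*Bounding $Z_4$.* Let $\varepsilon^*=\sup_t\varepsilon_t$. At most $Q+(2Q^2M\varepsilon^*/\eta)^{1/3}$ rounds satisfy (E4). The sequence $\varepsilon_t$ is a nonnegative $\mathcal G_t$-martingale, so Doob's inequality gives $\Pr(\varepsilon^*>x\mid\mathcal G_1)\le\varepsilon_1/x$. Therefore

$$\mathbb E\big[(\varepsilon^*)^{1/3}\mid\mathcal G_1\big]\le\int_0^\infty\min\{1,\varepsilon_1x^{-3}\}\,dx=\tfrac32\,\varepsilon_1^{1/3}.$$

The variable $Q$ is $\mathcal G_1$-measurable, because $\mathcal G_1$ contains the whole transcript of $\mathcal A$. The arithmetic–geometric mean inequality for $Q/\eta$, $Q/\eta$ and $2\eta M\varepsilon_1$ gives

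$$\tfrac32\big(2Q^2M\varepsilon_1/\eta\big)^{1/3}\le Q/\eta+\eta M\varepsilon_1.$$

Since $\mathbb E[Q]=50\eta^{-3}T\log n$ and $\mathbb E[\varepsilon_1]=\delta$,

$$Z_4\le55\,\eta^{-4}T\log n+\eta M\delta.$$

*Bounding $Z_5$.* On (E5) we have $S_t\le(1+5\eta)M\varepsilon_tD_t$. Each $D_t$ is $\mathcal G_t$-measurable and $\sum_tD_t=1$, so

$$Z_5\le(1+5\eta)M\,\mathbb E\sum_tD_t\mathbf 1\{b\ne a^\star\}=(1+5\eta)M\delta.$$

Adding the five bounds, and using $\mathbb E[\tau]<\infty$ and $T\le\eta^{-4}T\log n$, we obtain

$$(1-4\eta)\,\mathbb E[\tau]\le(1+6\eta)M\delta+56\,\eta^{-4}T\log n.$$

For $\eta\le1/10$ we have $(1+6\eta)/(1-4\eta)\le1+17\eta$ and $56/(1-4\eta)\le100$. This proves the bound on $\mathbb E[\tau]$. The bound on the error follows from Lemma 1. □

**Proof of Corollary 6.** *Part (i).* By Lemma 1, the Bayes risk is $3\,\mathbb E[\tau]$. Apply Theorem 5 and take the infimum over $\mathcal A$.

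*Part (ii).* Let $e(M)$ be the error of the algorithm and put $\delta'=(1+18\eta)\delta$. Theorem 5 gives

$$e(M)\le(1+17\eta)\delta+100\,\eta^{-4}T^\star(\delta)\log n/M.$$

Hence $e(M)\le\delta'$ for every positive $M\ge M^\star:=100\,\eta^{-5}T^\star(\delta)\log n/\delta$. On the other hand, $e(M)\ge D_1g_1=g_1/(1+Mg_1)$, which exceeds $\delta'$ for all small $M$. So $M^\star>0$, and the least admissible power of two exists and is at most $2M^\star$. By Lemma 1, the expected number of pulls is

$$2M\,e(M)\le4M^\star\delta'\le1120\,\eta^{-5}\log n\cdot T^\star(\delta).\qquad\square$$

## D Proof of the Hardness Result

Let $\gamma(G)$ be the domination number of a graph $G$. We use the set cover hardness theorem of Raz and Safra [16], in its standard equivalent form for domination. It states that there is $c_0>0$ such that it is NP-hard to find, in an $n$-vertex graph $G$, a dominating set of size at most $c_0\log n\cdot\gamma(G)$.

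**Proof of Theorem 7.** Put $c=\min\{1,c_0/2\}$. Pulling a minimum dominating set reveals every mean. Hence

$$\mathrm{OPT}(M)\le T^\star(0)\le\gamma(G)\le n.$$

A policy satisfying (ii) makes at most $c\log n\cdot T^\star(0)$ pulls on average, and its error is at most $n\log n/n^5\le n^{-3}$. It therefore satisfies (i), and it suffices to rule out (i).

Take a policy satisfying (i). Let $B$ be the event that the set of vertices it pulls is not dominating. On $B$, let $v$ be the first unobserved arm. Given the transcript and all other means, $\mu_v$ is still uniform on $\{1,\dots,n^2\}$.

Suppose that no other mean equals $1$ or $n^2$. If the policy returns $v$, it errs when $\mu_v=1$. If it returns another arm, it errs when $\mu_v=n^2$. The probability that some mean equals $1$ or $n^2$ is at most $2/n$. Consequently

$$n^{-3}\ge n^{-2}\big(\Pr(B)-2/n\big),$$

and so $\Pr(B)\le3/n$.

By Markov's inequality, with probability at least $1/2-3/n$ the policy pulls a dominating set and makes at most $2c\log n\cdot\gamma(G)$ pulls. Given $G$, we can draw the uniform instance and simulate the policy for at most $2n\log n$ pulls in randomized polynomial time. Repeating this and keeping the smallest dominating set found gives, with high probability, one of size at most $c_0\log n\cdot\gamma(G)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. □
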